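# A Short Proof of the Main Theorems on Synthetic Counterfactual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *synthetic counterfactual network* estimator of Hsiang (2026) imputes the post-intervention link probabilities of a target network by aligning source networks to it through Gromov–Wasserstein couplings and averaging them. We give a short, self-contained proof of its uniform consistency and max-norm rate. The hypotheses are those of the original theorems. The target is a convex combination of affinely independent sources, the internal geometries are comonotone and rigid, the graphons are Lipschitz on a regular $d$-dimensional reference space, the couplings are global minimizers, and the first stage is uniformly consistent. The rate needs two further quantitative conditions on the geometries. Our proof first turns sampling and denoising error into one uniform perturbation of the population graphons. It then bounds the worst mismatch by a telescoping sum of dual potentials. This single argument gives both consistency and the rate. For first-stage error $O_p(r_N)$ and smallest network size $N$, the rate is $(r_N^2+N^{-1/d})^{1/(d+2)}$, which implies the original bound. We also give a brief proof of the identification theorem.

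## 1 Introduction

An intervention can change who is linked to whom, and a researcher may want to know how it would have changed a network in which it was never observed. Hsiang (2026) answers this with a network version of the synthetic control method of Abadie et al. (2010). Each adjacency matrix is denoised, each source network is aligned to the target by a Gromov–Wasserstein coupling, and the aligned sources are combined with weights fitted before the intervention. The main results, Theorems 3 and 4 of that paper, give conditions under which the imputation is accurate for every pair of target individuals at once.

These results are delicate. The alignment solves a non-convex problem with estimated costs and random marginals, and it is determined only up to symmetries. Its objective is an average, while the conclusion concerns the worst pair. The original proof therefore moves back and forth between empirical and population measures, and it proves each of its two alignment lemmas twice, once for consistency and once for the rate. This raises the following question:

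*Can both theorems be obtained from one deterministic estimate on a fixed probability space?*

We show that they can, under the same assumptions. Three observations do the work.

First, *sampling is a uniform perturbation*. By sorting, we cut the reference space into cells of equal mass, one near each sampled individual. Every estimated matrix becomes a step function that is uniformly close to its graphon, and every coupling has the population measure as both marginals. A symmetry can then be absorbed by moving the cells. This removes the original proof's empirical Wasserstein estimates, its replacement of marginals, its compactness and Lipschitz bounds for the symmetry group, and its separate limit arguments for the internal distances and the weight criterion.

Second, *duality controls the worst pair*. The estimated coupling solves a linear transport problem whose dual potentials satisfy $\phi(x)+\psi(y)\le C(|x-y|^2+\theta)$ for a small $\theta$. Because the two marginals now coincide, this constraint is nearly tight on average along the diagonal. A telescoping sum then bounds the cost of every matched pair. We do not need to locate well-matched pairs in the support of the coupling or reassign mass among them.

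Third, *the quadratic bound on the potentials needs no quantitative assumption*. One argument therefore covers both theorems. It is run with a general modulus of continuity for consistency, and the modulus is linear under the assumption used for the rate.

### Literature Review

The model, the estimator and the theorems are due to Hsiang (2026), whose proof is the only earlier one we know. We keep several of its ideas and prove them again in the form we need. These are the monotone link between the geometries, the recentring of the squared loss by a Bregman divergence, the linearization of the objective at its minimizer, and the use of a chain of nearby points. We also keep its swapping coupling, its comparison with oracle kernel weights, and its argument for the synthetic weights. The smoother goes back to Zhang et al. (2017) and Deaner et al. (2025). That a coupling without distortion is carried by an isometry is due to Mémoli (2011).

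Bounds on the largest displacement of a linear transport plan, with exponent $1/(d+2)$ for quadratic cost, were obtained by Bouchitté et al. (2007); see also Jylhä and Rajala (2016) and Goldman et al. (2021). Summing inequalities for potentials along a path is classical, and Ford (2026) uses it to quantify their uniqueness. Lemma A.3 is an elementary estimate of this family. For Gromov–Wasserstein problems, Zhang et al. (2024) study convergence of the optimal value, and Li and Chen (2026) study the stability of regularized couplings in Wasserstein distance.

Representing networks as functions on one probability space is standard (Lovász, 2012; Sturm, 2023). Our sorting is a discrete form of the space-filling curve device used for matching by Bernton et al. (2019) and for graphons by Janson and Olhede (2021), with the curve replaced by the familiar walk around a spanning tree. García Trillos and Slepčev (2015) prove much sharper matching bounds, which we do not need. Our identification proof is an instance of the bathtub principle (Lieb and Loss, 2001).

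Section 2 describes the estimator. Section 3 sets up the population problem, and Section 4 treats identification. Section 5 presents the large sample theory. All proofs are in the Appendix. Assumptions carry the same numbers as in Hsiang (2026), with lighter notation, and no result of that paper is used.

## 2 Synthetic Counterfactual Networks

### 2.1 Setting

There are $G\ge2$ networks. Networks $g<G$ are the sources and network $G$ is the target. Network $g$ has $N_g$ individuals with latent characteristics $\xi_{g,i}$ in a Polish space $\mathcal Z$. For each treatment status $w\in\{0,1\}$ it has a symmetric Borel graphon $P_g^{(w)}:\mathcal Z^2\to[0,1]$, and we write $P^{(w)}_{g,i,j}=P_g^{(w)}(\xi_{g,i},\xi_{g,j})$.

**Assumption 1** (Sampling design).

(i) The $\xi_{g,i}$ are independent, and $\xi_{g,i}$ has law $\mu_g$.

(ii) The adjacency matrices $A_g^{(w)}$ are symmetric and binary. For each $w$, given all latent characteristics, their entries above the diagonal are independent with means $P^{(w)}_{g,i,j}$.

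(iii) $G$ is fixed and $N:=\min_gN_g\to\infty$.

All adjacency matrices except $A_G^{(1)}$ are observed. The estimand is the matrix $(P^{(1)}_{G,i,j})_{i,j\le N_G}$.

### 2.2 Algorithm

**Step 0. Denoising.** For each observed $(g,w)$, form an estimate $\hat P_g^{(w)}$, and set

$$R_{\rm denoise}:=\max_{(g,w)\ne(G,1)}\ \max_{i,j}\big|\hat P^{(w)}_{g,i,j}-P^{(w)}_{g,i,j}\big|.$$

The theorems allow any first stage. A particular choice is the *neighborhood smoother*, which is the average of the following matrix and its transpose:

$$\frac{\sum_{k\notin\{i,j\}}K(\hat p_{ik}/h)A^{(w)}_{g,k,j}}{\sum_{k\notin\{i,j\}}K(\hat p_{ik}/h)},\qquad \hat p_{ik}:=\max_{\ell\notin\{i,k\}}\frac1{N_g}\Big|\big\langle A^{(0)}_{g,i,\cdot}-A^{(0)}_{g,k,\cdot},\,A^{(0)}_{g,\ell,\cdot}\big\rangle\Big|. \tag{1}$$

The kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes outside $[0,1]$, and is bounded away from zero on some interval $[0,t_K]$ with $t_K>0$.

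**Step 1. Alignment and projection.** Let $\hat D_g(k,\ell):=N_g^{-1}\|\hat P^{(0)}_{g,k,\cdot}-\hat P^{(0)}_{g,\ell,\cdot}\|_2^2$. For each source $g$, let $\hat\pi^g$ be any global minimizer of

$$\sum_{k,\ell\le N_g}\ \sum_{i,j\le N_G}\big(\hat D_g(k,\ell)-\hat D_G(i,j)\big)^2\pi_{k,i}\,\pi_{\ell,j} \tag{2}$$

over nonnegative matrices with row sums $1/N_g$ and column sums $1/N_G$. Put $\hat Q_g^{(w)}:=N_G^2(\hat\pi^g)^\top\hat P_g^{(w)}\hat\pi^g$.

**Step 2. Weights.** Let $\hat\delta$ be any minimizer of $\|\hat P_G^{(0)}-\sum_{g<G}\delta_g\hat Q_g^{(0)}\|_{\rm F}$ over the probability simplex.

**Step 3. Imputation.** Return $\hat P_G^{(1)}:=\sum_{g<G}\hat\delta_g\hat Q_g^{(1)}$.

## 3 Population Problem

### 3.1 Population Form of the Algorithm

Write $\Pi(\cdot,\cdot)$ for the set of couplings of two measures, and let

$$\tilde D_g(\xi,\xi'):=\big\|P_g^{(0)}(\xi,\cdot)-P_g^{(0)}(\xi',\cdot)\big\|^2_{L^2(\mu_g)}.$$

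The population algorithm chooses $\tilde\pi^g\in\Pi(\mu_g,\mu_G)$ to minimize $\mathbb E(\tilde D_g(\xi,\xi')-\tilde D_G(\zeta,\zeta'))^2$, where $(\xi,\zeta)$ and $(\xi',\zeta')$ are independent draws from the coupling. Its projections are

$$\tilde Q_g^{(w)}(\zeta,\zeta'):=\mathbb E\big[P_g^{(w)}(\xi,\xi')\mid\zeta,\zeta'\big].$$

It then chooses $\tilde\delta$ in the simplex to minimize $\|P_G^{(0)}-\sum_{g<G}\delta_g\tilde Q_g^{(0)}\|_{L^2(\mu_G\otimes\mu_G)}$ and returns $\tilde P_G^{(1)}:=\sum_{g<G}\tilde\delta_g\tilde Q_g^{(1)}$.

### 3.2 Reference Representation and Assumptions

A *reference representation* consists of a Polish space $\Xi$, a non-atomic probability measure $\mu$ on it, and Borel maps $\rho_g:\Xi\to\mathcal Z$ that carry $\mu$ to $\mu_g$. The assumptions below all refer to one such representation. Define

$$f_g^{(w)}(x,y):=P_g^{(w)}(\rho_gx,\rho_gy),\qquad D_g(x,y):=\int\big(f_g^{(0)}(x,u)-f_g^{(0)}(y,u)\big)^2d\mu(u).$$

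A change of variables gives $D_g(x,y)=\tilde D_g(\rho_gx,\rho_gy)$. The *distortion* of $\pi\in\Pi(\mu,\mu)$ is

$$F(\pi):=\iint\big(D_G(x,x')-D_G(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y').$$

**Assumption 2** (Convex hull). For some $\delta^*$ in the simplex, $f_G^{(w)}=\sum_{g<G}\delta_g^*f_g^{(w)}$ almost everywhere, for both $w$.

**Assumption 3** (Comonotone geometries). For each $g<G$ and $\mu^{\otimes4}$-almost all $(x,x',y,y')$,

$$\big(D_g(x,x')-D_g(y,y')\big)\big(D_G(x,x')-D_G(y,y')\big)\ge0.$$

**Assumption 4** (Rigidity).

(i) For each $g<G$, either the law of $D_g$ under $\mu\otimes\mu$ has no atoms, or $D_G$ is almost everywhere a Borel function of $D_g$.

(ii) If $F(\pi)=0$, then $f_g^{(w)}(x,x')=f_g^{(w)}(y,y')$ holds $\pi\otimes\pi$-almost everywhere, for all $g\le G$ and both $w$.

## 4 Identification in the Population Problem

For independent $Y,Y'\sim\mu$, let

$$\bar f_g^{(w)}(\zeta,\zeta'):=\mathbb E\big[f_g^{(w)}(Y,Y')\mid\rho_GY=\zeta,\ \rho_GY'=\zeta'\big].$$

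The sources are affinely independent when the following constant is positive:

$$\underline V:=\min\Big\{\Big\|\sum_{g<G}v_g\bar f_g^{(0)}\Big\|_{L^2(\mu_G\otimes\mu_G)}:\ \|v\|_2=1,\ \sum_{g<G}v_g=0\Big\}.$$

When $G=2$ there is only one weight vector, and this condition is vacuous.

**Theorem 1** (Identification; Theorem 2 of Hsiang, 2026).
*Suppose Assumptions 2–4 hold and $\underline V>0$. For any optimal couplings $\tilde\pi^g$, the only optimal weight vector is $\tilde\delta=\delta^*$, and $\tilde P_G^{(1)}=P_G^{(1)}$ in $L^2(\mu_G\otimes\mu_G)$.*

The proof shows directly that an optimal coupling preserves the level sets of $D_G$. The large sample theory does not rely on this theorem.

## 5 Large Sample Theory

### 5.1 Assumptions

**Assumption 5** (Regularity). Each $\rho_g:\Xi\to\operatorname{supp}\mu_g$ is a bijection with Borel inverse, and:

(i) $\Xi\subset\mathbb R^d$ is compact and convex. More generally, it suffices that $\Xi$ is compact and that any $x,y\in\Xi$ are joined within $\Xi$ by a path of length at most $L_\Xi|x-y|$, for a constant $L_\Xi$.

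(ii) There are $0<\underline c\le\bar c<\infty$ with $\underline c\,r^d\le\mu(B(x,r))\le\bar c\,r^d$ for $x\in\Xi$ and $0<r\le1$.

(iii) Each $f_g^{(w)}$ is $L$-Lipschitz in each argument.

(iv) $D_G(x,y)=0$ only if $x=y$.

Requiring (ii) only for small $r$ is equivalent, after a change of constants. We write $x_{g,i}:=\rho_g^{-1}(\xi_{g,i})$ for the sampled reference coordinates, which are independent with law $\mu$. Let $\mathcal T$ be the set of *symmetries*, meaning the Borel bijections $T$ of $\Xi$ that preserve $\mu$ and satisfy $D_G(Tx,Ty)=D_G(x,y)$ for all $x,y$. The next assumption is used only for the rate.

**Assumption 6** (Quantitative geometry). There are positive constants $\underline c_b,\bar c_b,\kappa$ such that:

(i) For each $g<G$ and all $z,z'\in\Xi^2$,
$$\underline c_b|D_g(z)-D_g(z')|\le|D_G(z)-D_G(z')|\le\bar c_b|D_g(z)-D_g(z')|.$$

(ii) For each $\pi\in\Pi(\mu,\mu)$, we have $F(\pi)\ge\kappa\inf_{T\in\mathcal T}\int|Tx-y|^2d\pi(x,y)$.

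Throughout, $c$ and $C$ denote positive constants that do not depend on the sample or its size.

### 5.2 The Sampling Channel

We first place each finite network on the reference space.

**Definition 1** (Labeling). A *labeling* of network $g$ is a Borel map $q:\Xi\to\{1,\dots,N_g\}$ whose fibers all have mass $1/N_g$. It is *$\eta$-accurate* if, for each observed status $w$,

$$\big|\hat P^{(w)}_{g,q(x),q(x')}-f_g^{(w)}(x,x')\big|\le\eta\qquad\text{for all }x,x'\in\Xi.$$

**Proposition 1** (Existence of labelings).
*Suppose Assumptions 1 and 5 hold, and let $0<\tau\le1$. With probability at least $1-2G\exp(-cN\tau^{2d})$, every network has a labeling $q_g$ with*

$$|x_{g,q_g(x)}-x|\le\tau\qquad\text{for all }x\in\Xi. \tag{3}$$

By the Lipschitz condition, such labelings are $(R_{\rm denoise}+2L\tau)$-accurate. Both sources of randomness thus enter through a single number.

### 5.3 The Denoising Channel

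The next result is needed only when the first stage is the smoother (1). Let $a_N:=(\log N/N)^{1/2}$.

**Proposition 2** (The neighborhood smoother).
*Suppose Assumptions 1 and 3–5 hold, and use the smoother (1).*

(i) *If $h\asymp(a_N+a_N^{2/d})^{1/(d+2)}$, then $R_{\rm denoise}=o_p(1)$.*

(ii) *If Assumption 6 also holds and $h\asymp(\log N/N)^{1/\max\{d+2,4\}}$, then $R_{\rm denoise}=O_p(h)$.*

### 5.4 The Misalignment Channel

The central estimate is deterministic and makes no reference to the sampled coordinates.

**Proposition 3** (Uniform alignment).
*Suppose Assumptions 3–5 hold. There is a function $\epsilon$, depending only on the population model, with $\epsilon(\eta)\to0$ as $\eta\downarrow0$ and with the following property. Let $0<\eta\le1$, let $q_G$ be an $\eta$-accurate labeling of the target, and suppose source $g$ has an $\eta$-accurate labeling. Then, for any global minimizer $\hat\pi^g$ of (2), the source has an $\eta$-accurate labeling $q_g$ such that*

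$$\hat\pi^g_{q_g(x),q_G(y)}>0\quad\Longrightarrow\quad|x-y|\le\epsilon(\eta).$$

*If Assumption 6 also holds, one can take $\epsilon(\eta)=C\eta^{2/(d+2)}$.*

No symmetry appears in the conclusion, because composing a labeling with a symmetry does not change its accuracy.

### 5.5 The Weights Channel

Define the projection error, the weight error and the total error by

$$R_{\rm proj}:=\max_{g<G}\max_w\max_{i,j}\big|\hat Q^{(w)}_{g,i,j}-f_g^{(w)}(x_{G,i},x_{G,j})\big|,\qquad R_{\rm weight}:=\|\hat\delta-\delta^*\|_1,$$

$$R_{\rm total}:=\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}+R_{\rm proj}+R_{\rm weight}.$$

**Proposition 4** (From alignment to imputation).
*Suppose Assumptions 2–5 hold and $\underline V>0$. If every network has a labeling satisfying (3) for some $\tau>0$, and $R_{\rm denoise}+2L\tau\le\eta\le1$, then $R_{\rm total}\le C(\eta+\epsilon(\eta))$.*

### 5.6 Main Results

In both theorems, the couplings and weights are arbitrary global minimizers in Steps 1 and 2.

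**Theorem 2** (Uniform consistency; Theorem 3 of Hsiang, 2026).
*Suppose Assumptions 1–5 hold and $\underline V>0$. If $R_{\rm denoise}=o_p(1)$, then $R_{\rm total}=o_p(1)$. This applies to the smoother with the bandwidth of Proposition 2(i).*

**Theorem 3** (Max-norm rate; Theorem 4 of Hsiang, 2026, slightly sharpened).
*Suppose Assumptions 1–6 hold and $\underline V>0$. If $R_{\rm denoise}=O_p(r_N)$ with $r_N\to0$, then*

$$R_{\rm total}=O_p\Big(\big[r_N^2+N^{-1/d}\big]^{1/(d+2)}\Big).$$

*For the smoother with the bandwidth of Proposition 2(ii), this is $O_p\big((\log N/N)^{1/(2(d+2))}\big)$ if $d\le2$, and $O_p\big(N^{-1/(d(d+2))}\big)$ if $d\ge3$.*

The original theorem has $s_N:=(\log N)^{3/2}N^{-1/\max\{d,2\}}$ in place of $N^{-1/d}$, and it gives the rate $s_N^{1/(d+2)}$ for the smoother. Both statements follow from Theorem 3. We make no claim that these rates are optimal.

# Appendix

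## A Proofs

Beyond basic measure theory, we use four standard facts.

- *Hoeffding's inequality* (Hoeffding, 1963). If $Z_k\in[0,1]$ are independent and $\alpha_k$ are constants, then $|\sum_k\alpha_k(Z_k-\mathbb EZ_k)|\le t\|\alpha\|_2$ with probability at least $1-2e^{-2t^2}$.
- *Chernoff's bound.* A binomial variable with mean $m$ lies in $[m/2,2m]$ with probability at least $1-2e^{-m/8}$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). The empirical distribution function of $n$ independent uniform variables is within $t$ of the identity throughout $[0,1]$ with probability at least $1-2e^{-2nt^2}$.
- *Linear programming duality* (e.g., Villani, 2009, Theorem 5.10). Suppose $\hat\pi$ minimizes $\sum\Gamma_{k,i}\pi_{k,i}$ among nonnegative matrices with given row and column sums. Then there are numbers $\phi_k,\psi_i$ with $\phi_k+\psi_i\le\Gamma_{k,i}$ for all $k,i$, and equality holds wherever $\hat\pi_{k,i}>0$.

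### A.1 Proof of Theorem 1

Fix $g<G$ and draw $(\xi,\zeta)\sim\tilde\pi^g$. Draw $X$ and $Y$ from the conditional laws of $\mu$ given $\rho_g=\xi$ and given $\rho_G=\zeta$, respectively. Then $X,Y\sim\mu$, and $(\rho_gX,\rho_GY)=(\xi,\zeta)$ almost surely. With primes denoting an independent copy, put

$$U:=D_g(X,X'),\qquad W:=D_G(X,X'),\qquad V:=D_G(Y,Y').$$

The law of $(\rho_gX,\rho_GX)$ is a competing coupling, so $\mathbb E(U-V)^2\le\mathbb E(U-W)^2$. Since $V$ and $W$ have the same law, this says

$$\int_0^1\mathbb E\big[U(\mathbf 1_{W>t}-\mathbf 1_{V>t})\big]\,dt=\mathbb E[U(W-V)]\le0. \tag{4}$$

**The level sets agree.** The events $\{W>t\ge V\}$ and $\{V>t\ge W\}$ have equal probability. Let $S_t$ be their union. By Assumption 3 there is a number $u_t$ such that, almost surely, $U\ge u_t$ on $\{W>t\}$ and $U\le u_t$ on $\{W\le t\}$. Indeed, take the essential supremum of $U$ on the second event, or $0$ if that event is null.

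Subtracting $u_t$ from $U$ does not change the integrand in (4). The integrand therefore equals $\mathbb E[|U-u_t|\mathbf 1_{S_t}]$. Hence, for almost every $t$, we have $S_t\subset\{U=u_t\}$ up to a null set.

By Assumption 4(i), either $\{U=u_t\}$ is null or $W$ is almost surely constant on it. In both cases one of the two halves of $S_t$ is null, and then so is the other. Thus $\mathbb E|V-W|=\int_0^1\mathbb P(S_t)\,dt=0$.

**The imputation is exact.** Assumption 4(ii) now gives

$$P_g^{(w)}(\xi,\xi')=f_g^{(w)}(X,X')=f_g^{(w)}(Y,Y')\quad\text{almost surely}.$$

Conditioning on $(\zeta,\zeta')$ yields $\tilde Q_g^{(w)}=\bar f_g^{(w)}$. Conditioning Assumption 2 in the same way yields $P_G^{(w)}=\sum_{g<G}\delta_g^*\bar f_g^{(w)}$. The weight criterion therefore vanishes at $\delta^*$ and is at least $\underline V\|\delta-\delta^*\|_2$ at any other $\delta$. So $\tilde\delta=\delta^*$ and $\tilde P_G^{(1)}=P_G^{(1)}$. □

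### A.2 The Population Geometry

From here on, Assumptions 3–5 are in force. Each $D_g$ takes values in $[0,1]$ and is $2L$-Lipschitz in each argument. Since $\mu$ has full support, an equality or weak inequality between continuous functions holds everywhere once it holds almost everywhere.

A *modulus* is a concave nondecreasing function $[0,\infty)\to[0,\infty)$ that tends to $0$ at $0$. Sums, positive multiples and compositions of moduli are moduli, and these operations preserve linearity. The letter $\omega$ denotes a modulus that depends only on the population model and may change between occurrences. Jensen's inequality gives $\mathbb E\,\omega(Z)\le\omega(\mathbb EZ)$.

**Convention.** *A statement containing $\omega$ makes two assertions: it holds for some modulus, and under Assumption 6 it holds with $\omega(t)=Ct$.*

Moduli arise from the following *compactness principle*. Let $u,v\ge0$ be bounded functions on a compact metric space, with $u$ upper semicontinuous and $v$ continuous. If $v=0$ implies $u=0$, then $u$ is at most a modulus of $v$. To see this, note that $v$ is bounded away from zero on the compact set $\{u\ge\varepsilon\}$. Hence $u\le\varepsilon+C_\varepsilon v$, and $t\mapsto\inf_{\varepsilon>0}(\varepsilon+C_\varepsilon t)$ is the required modulus.

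**Lemma A.1** (Population geometry).
*Let $\Delta(x,y):=\int(D_G(x,u)-D_G(y,u))^2d\mu(u)$.*

(i) *For each $g\le G$, we have $D_G=b_g\circ D_g$ for a continuous nondecreasing surjection $b_g:\mathbb R\to\mathbb R$, which is bi-Lipschitz under Assumption 6. Moreover, $(b_g(s)-b_g(s'))^2\le\omega((s-s')^2)$ for $s,s'\in[0,9]$.*

(ii) *For all $\pi\in\Pi(\mu,\mu)$, we have $\inf_{T\in\mathcal T}\int|Tx-y|^2d\pi\le\omega(F(\pi))$.*

(iii) *For all $x,y\in\Xi$, we have $|x-y|^2\le\omega(\Delta(x,y))$.*

(iv) *Each $T\in\mathcal T$ is a homeomorphism, and $f_g^{(w)}(Tx,Ty)=f_g^{(w)}(x,y)$ for all $x,y,g,w$.*

*Proof.*

**Proof of statement (i).** Take $b_G$ to be the identity, and let $g<G$. Suppose $D_g(z)=D_g(z')$ but $D_G(z)<D_G(z')$ for some $z,z'\in\Xi^2$. On the open set $\{D_G(z)<D_G<D_G(z')\}$, the function $D_g$ is constant by Assumption 3. On the same set $D_G$ takes every intermediate value, because $\Xi^2$ is connected. This contradicts both alternatives in Assumption 4(i).

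Hence $D_G=b_g\circ D_g$ for a function $b_g$ on the interval $D_g(\Xi^2)$. It is nondecreasing by Assumption 3 and continuous because its graph is compact. Extend it to $\mathbb R$ with slope one. Assumption 6(i) makes it bi-Lipschitz, and in general the last claim follows from the compactness principle.

**Proof of statement (ii).** The linear case is Assumption 6(ii). In general, $\Pi(\mu,\mu)$ is weakly compact and $F$ is continuous on it. The left side is upper semicontinuous, being an infimum of continuous functions of $\pi$; here we use the continuity of each $T$, proved in (iv) without reference to (ii). It therefore suffices to treat $F(\pi)=0$.

In that case $D_G(x,x')=D_G(y,y')$ for all $(x,y),(x',y')\in\operatorname{supp}\pi$. In particular, $x=x'$ if and only if $y=y'$. The support is compact and projects onto $\Xi$ in both coordinates. So it is the graph of a continuous bijection, which belongs to $\mathcal T$, and the left side vanishes.

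**Proof of statement (iii).** If $\Delta(x,y)=0$, then $D_G(x,y)=D_G(y,y)=0$, so $x=y$. The compactness principle gives the general case.

Now impose Assumption 6. Inserting $D_G(y,x')$ between the two terms in $F$ shows that $F(\pi)\le4\int\Delta\,d\pi$ for every $\pi\in\Pi(\mu,\mu)$. Consider the open symmetric set

$$O:=\{(x,y):\kappa|x-y|^2>8\Delta(x,y)\}.$$

Draw $X,X'$ independently from $\mu$. Set $Y:=X'$ if $(X,X')\in O$, and $Y:=X$ otherwise. By symmetry, $Y\sim\mu$. Let $\pi$ be the equal mixture of the laws of $(X,X)$ and $(X,Y)$. For every $T\in\mathcal T$,

$$\int|Tx-y|^2d\pi=\tfrac12\,\mathbb E\big(|TX-X|^2+|TX-Y|^2\big)\ge\tfrac14\,\mathbb E|X-Y|^2.$$

Hence $\frac\kappa4\mathbb E|X-Y|^2\le F(\pi)\le2\,\mathbb E\Delta(X,Y)$, that is, $\int_O(\kappa|x-y|^2-8\Delta)\,d(\mu\otimes\mu)\le0$. So $O$ is null and, being open, empty.

**Proof of statement (iv).** A change of variables gives $\Delta(Tx,Ty)=\Delta(x,y)\le4L^2|x-y|^2$. By (iii), $T$ is a continuous bijection of a compact set, hence a homeomorphism. Now apply Assumption 4(ii) to the law of $(X,TX)$ with $X\sim\mu$. □

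### A.3 Proof of Proposition 1

**Ordering the reference space.** Let $r:=\tau/4$, and let $Z\subset\Xi$ be a maximal set of points at mutual distances at least $r$. Partition $\Xi$ into nearest-point cells $V_z$, $z\in Z$, breaking ties in a fixed order. Then $\Xi\cap B(z,r/3)\subset V_z\subset B(z,r)$.

Join two points of $Z$ when their distance is less than $2r$. This graph is connected, because the open $r$-balls around $Z$ cover the connected set $\Xi$. Comparing volumes of balls shows that its degrees are less than $5^d$. A walk around a spanning tree thus visits each $z$ a number of times $m_z\in[1,5^d]$.

Give each visit to $z$ a half-open interval of length $\mu(V_z)/m_z$, and lay these intervals along $(0,1]$ in the order of the walk. Each has length at least $\lambda:=5^{-d}\underline c\,(r/3)^d$. Since $\mu$ is non-atomic, there is a Borel map $\sigma:\Xi\to(0,1]$ that carries $\mu$ to Lebesgue measure and sends each $V_z$ into the intervals of $z$. Two numbers less than $\lambda$ apart lie in the same interval or in adjacent ones. Therefore

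$$|\sigma(x)-\sigma(y)|<\lambda\quad\Longrightarrow\quad|x-y|\le4r=\tau. \tag{5}$$

**Sorting the sample.** Fix $g$ and put $n:=N_g$. The variables $\sigma(x_{g,i})$ are independent and uniform. Let $q_g(x)$ be the index of the $\lceil n\sigma(x)\rceil$-th smallest of them. This is a labeling.

With probability at least $1-2e^{-n\lambda^2/2}$, their empirical distribution function is within $\lambda/2$ of the identity. The $k$-th smallest is then within $\lambda/2$ of every point of $[(k-1)/n,k/n]$, and (5) gives (3). A union bound over $g$ completes the proof. □

### A.4 Proof of Proposition 2

Fix a network, put $n:=N_g$, and drop the index $g$ from $x_{g,i}$, $A_g$ and $P_g$. For both bandwidths,

$$h\to0\qquad\text{and}\qquad(\log n/n)^{1/2}\le a_N\le Ch^{\max\{1+d/2,\,2\}}. \tag{6}$$

In case (i) we also have $a_N\le Ch^{d+2}$. All bounds below hold uniformly over indices, with probability tending to one.

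**Counting neighbors.** For fixed $\lambda>0$, every ball $B(x,\lambda h)$ with $x\in\Xi$ contains between $cnh^d$ and $Cnh^d$ sample points. Indeed, it lies between $B(z,\lambda h/2)$ and $B(z,2\lambda h)$ for some $z$ in a fixed $\lambda h/2$-net of size $O(h^{-d})=O(N)$. Chernoff's bound and a union bound apply, since $nh^d\ge ch^{-2}\log N$ by (6).

**Locating the kernel weights.** Let $H(x,y):=\int f_g^{(0)}(x,u)f_g^{(0)}(y,u)\,d\mu(u)$, which is $L$-Lipschitz in each argument. Fix $i\ne\ell$. Given $x_i$ and $x_\ell$, the products $A^{(0)}_{i,j}A^{(0)}_{\ell,j}$ for $j\notin\{i,\ell\}$ are independent with mean $H(x_i,x_\ell)$. The two remaining products contribute $O(1/n)$ to the average. Hoeffding's inequality and a union bound give

$$|\hat p_{ik}-p_{ik}|\le Ca_N=o(h),\qquad p_{ik}:=\max_{\ell\notin\{i,k\}}|H(x_i,x_\ell)-H(x_k,x_\ell)|.$$

Fix $i,j$, and for $k\notin\{i,j\}$ put $\hat\alpha_k:=K(\hat p_{ik}/h)$ and $\alpha_k:=K(p_{ik}/h)$. Then $|\hat\alpha_k-\alpha_k|\le Ca_N/h$. Since $p_{ik}\le L|x_i-x_k|$, we have $\hat\alpha_k\ge c$ whenever $|x_i-x_k|\le t_Kh/(2L)$. Hence $\sum_k\hat\alpha_k\ge cnh^d$.

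Conversely, suppose $\alpha_k$ or $\hat\alpha_k$ is nonzero. Then $p_{ik}\le2h$. Every $u\in\Xi$ is within $h$ of some $x_\ell$ with $\ell\notin\{i,k\}$. So the function $E(u):=H(x_i,u)-H(x_k,u)$ is bounded in absolute value by $(2+2L)h$. Expanding squares gives

$$D_g(x_i,u)-D_g(x_k,u)=E(x_i)+E(x_k)-2E(u).$$

Lemma A.1(i) and (iii) now give $|x_i-x_k|\le\varrho:=\omega(h^2)^{1/2}$. Let $m$ be the number of sample points within $\varrho$ of $x_i$.

**Bounding the error.** Put $e_k:=A^{(w)}_{k,j}-P^{(w)}_{k,j}$. Then

$$\sum_k\hat\alpha_k\big(A^{(w)}_{k,j}-P^{(w)}_{i,j}\big)=\sum_k\hat\alpha_k\big(P^{(w)}_{k,j}-P^{(w)}_{i,j}\big)+\sum_k\alpha_ke_k+\sum_k(\hat\alpha_k-\alpha_k)e_k.$$

In absolute value, the first sum is at most $L\varrho\sum_k\hat\alpha_k$ and the third is at most $Cma_N/h$. The weights $\alpha_k$ depend only on the latent characteristics. Conditionally on these, Hoeffding's inequality bounds the second sum by $C\|\alpha\|_2\sqrt{\log n}\le C\sqrt{m\log n}$. The error of the ratio in (1) is therefore at most

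$$L\varrho+\frac{Ca_N}{h^d}\Big(\sqrt{\frac mn}+\frac m{nh}\Big).$$

In case (i), use $m\le n$ and $\varrho\to0$ to get $L\varrho+Ch=o(1)$. In case (ii), we have $\varrho=Ch$ and $m\le Cnh^d$, so the bound is $O(h)$ by (6). Averaging with the transpose preserves both conclusions. □

### A.5 Proof of Proposition 3

The proof has three parts:

- Lemma A.2 recentres the loss so that it is small on correct matches.
- Lemma A.3 bounds dual potentials.
- We apply both lemmas to the estimated coupling, placed on the reference space.

**Lemma A.2** (Recentred loss).
*Fix $g<G$. There is a function $\Lambda:\mathbb R^2\to[0,\infty)$ such that $(s-t)^2-2\Lambda(s,t)$ is a function of $s$ plus a function of $t$, and with the following property. If $s,t\in[0,9]$, $|s-D_g(x,x')|\le8\eta$ and $|t-D_G(y,y')|\le8\eta$, then*

$$\Lambda(s,t)\le C\big(|x-y|^2+|x'-y'|^2\big)+\omega(\eta^2), \tag{7}$$

$$\big(D_G(x,x')-D_G(y,y')\big)^2\le\omega\big(\Lambda(s,t)+\eta^2\big). \tag{8}$$

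*Proof.* Let $b:=b_g$, $\beta(s):=\int_0^sb$ and $\beta^*(t):=\max_v(tv-\beta(v))$. The maximum is attained at any $v$ with $b(v)=t$. For such a $v$, the Fenchel–Young gap is

$$\Lambda(s,t):=\beta(s)+\beta^*(t)-st=\int_s^v\big(b(v)-b(u)\big)\,du.$$

The first expression gives the separation property. It also shows that $\Lambda$ is Lipschitz on $[0,9]^2$, since $\beta$ and $\beta^*$ are finite convex functions. The second shows that $\Lambda\ge0$, with equality only if $t=b(s)$. If $b$ is bi-Lipschitz, it also gives

$$c\,(t-b(s))^2\le\Lambda(s,t)\le C\,(t-b(s))^2. \tag{9}$$

Put $s_0:=D_g(x,x')$, $v_0:=D_g(y,y')$ and $\ell:=2L(|x-y|+|x'-y'|)$. Then $b(s_0)=D_G(x,x')$ and $b(v_0)=D_G(y,y')$. Since $D_g$ and $D_G$ are both Lipschitz, $|v_0-s_0|\le\ell$ and $|b(v_0)-b(s_0)|\le\ell$. Consequently

$$\Lambda(s,t)\le\Lambda(s_0,b(v_0))+C\eta\le(v_0-s_0)\big(b(v_0)-b(s_0)\big)+C\eta\le\ell^2+C\eta.$$

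This is (7) with a square-root modulus. Under Assumption 6 we have $|t-b(s)|\le\ell+C\eta$, and (9) gives (7) with a linear modulus.

For (8), we have $(t-b(s))^2\le\omega(\Lambda(s,t))$ on $[0,9]^2$, by the compactness principle in general and by (9) under Assumption 6. Now write

$$b(s_0)-b(v_0)=[b(s_0)-b(s)]+[b(s)-t]+[t-b(v_0)].$$

The squares of the three terms are at most $\omega(\eta^2)$, $\omega(\Lambda(s,t))$ and $64\eta^2$, the first by Lemma A.1(i). □

**Lemma A.3** (Telescoping potentials).
*Let $0<r\le1$, and let $\phi,\psi$ be bounded Borel functions on $\Xi$ with*

$$\phi(x)+\psi(y)\le|x-y|^2+r^{d+2}\quad\text{for all }x,y,\qquad\int(\phi+\psi)\,d\mu\ge0.$$

*Then $\phi(x)+\psi(y)\le Cr(|x-y|+r)$ for all $x,y$.*

*Proof.* The function $z\mapsto r^{d+2}-\phi(z)-\psi(z)$ is nonnegative and has integral at most $r^{d+2}$. Every $r$-ball centred in $\Xi$ has mass at least $\underline c\,r^d$. It therefore contains a point $z\in\Xi$ with $\phi(z)+\psi(z)\ge-r^2/\underline c$.

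Cut a path from $x$ to $y$, as in Assumption 5(i), into $M\le1+C|x-y|/r$ pieces of length at most $r$. Move each interior division point by at most $r$ to such a point $z$. This gives $x=z_0,z_1,\dots,z_M=y$ with steps of length at most $3r$, and

$$\phi(x)+\psi(y)=\sum_{m=0}^{M-1}\big[\phi(z_m)+\psi(z_{m+1})\big]-\sum_{m=1}^{M-1}\big[\phi(z_m)+\psi(z_m)\big]\le M\big(10+1/\underline c\big)r^2.\qquad\square$$

*Proof of Proposition 3.* Write $\hat\pi:=\hat\pi^g$, and start from any $\eta$-accurate labeling $q_g$. We read vectors and matrices as step functions through the labelings, so that, for example, $\hat D_g(x,x')$ means $\hat D_g(q_g(x),q_g(x'))$. Since fibers have equal mass, $\hat D_g$ is obtained from the step function $\hat P_g^{(0)}$ by the formula that defines $D_g$. That step function takes values in $[-1,2]$. Hence $0\le\hat D_g\le9$ and $|\hat D_g-D_g|\le8\eta$, and likewise for the target. So Lemma A.2 applies at every $(x,x',y,y')$.

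In the same way, $\hat\pi$ becomes the coupling

$$d\pi(x,y):=N_gN_G\,\hat\pi_{q_g(x),q_G(y)}\,d\mu(x)\,d\mu(y),\qquad\pi\in\Pi(\mu,\mu).$$

Because the marginals are fixed, $\hat\pi$ still minimizes (2) when the squared loss is replaced by $\Lambda$. Call this new objective $J$.

**Alignment on average.** Compare $\hat\pi$ with the feasible matrix whose $(k,i)$ entry is $\mu(q_g=k,\,q_G=i)$. By (7),

$$J(\hat\pi)\le\iint\Lambda\big(\hat D_g(x,x'),\hat D_G(x,x')\big)\,d\mu(x)\,d\mu(x')\le\omega(\eta^2).$$

Integrating (8) against $\pi\otimes\pi$ and using Jensen's inequality gives $F(\pi)\le\omega(\eta^2)$. Choose $T\in\mathcal T$ within $\eta^2$ of the infimum in Lemma A.1(ii). Then $\int|Tx-y|^2d\pi\le\omega(\eta^2)$.

Replace $q_g$ by $q_g\circ T^{-1}$, which is again an $\eta$-accurate labeling by Lemma A.1(iv). Redefine the step functions and $\pi$ accordingly. Then

$$\int|x-y|^2d\pi\le\omega(\eta^2). \tag{10}$$

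**The linearized cost.** Define the step function

$$\Gamma(x,y):=\int\Lambda\big(\hat D_g(x,x'),\hat D_G(y,y')\big)\,d\pi(x',y')\ \ge0.$$

By (7) and (10), for a constant $C_0$,

$$\Gamma(x,y)\le C_0\big(|x-y|^2+\theta\big),\qquad\theta:=\eta^2+\omega(\eta^2). \tag{11}$$

For a bound in the other direction, compute $\Delta(x,y)$ with the first marginal of $\pi$ and insert $D_G(y,y')$:

$$\Delta(x,y)\le2\int\big(D_G(x,x')-D_G(y,y')\big)^2d\pi(x',y')+8L^2\int|x'-y'|^2d\pi(x',y').$$

Apply (8) and Jensen's inequality to the first term, and (10) to the second. With Lemma A.1(iii), this gives

$$|x-y|^2\le\omega\big(\Gamma(x,y)+\eta^2\big). \tag{12}$$

**Alignment of every matched pair.** The objective $J$ is a symmetric quadratic form, and its gradient at $\hat\pi$ is twice the matrix $\Gamma$. The feasible set is convex, so $\hat\pi$ minimizes the linear cost $\Gamma$ over it. Duality provides step functions $\phi,\psi$ with $\phi(x)+\psi(y)\le\Gamma(x,y)$, and with equality whenever $\hat\pi_{q_g(x),q_G(y)}>0$. In particular,

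$$\int(\phi+\psi)\,d\mu=\int\Gamma\,d\pi\ge0.$$

Suppose $\eta$ is small enough that $r:=\theta^{1/(d+2)}\le1$. By (11), Lemma A.3 applies to $\phi/C_0$ and $\psi/C_0$. Every matched pair therefore satisfies $\Gamma(x,y)\le Cr(|x-y|+r)$. Since $\eta^2\le\theta\le r^2$, inequality (12) becomes

$$|x-y|^2\le\omega\big(r|x-y|+r^2\big).$$

As $\Xi$ is bounded and $r\to0$ with $\eta$, the right side tends to zero uniformly. This defines $\epsilon(\eta)$. Under Assumption 6 the modulus is linear and $\theta=C\eta^2$, so $|x-y|\le Cr\le C\eta^{2/(d+2)}$. The remaining values of $\eta$ are bounded away from zero, and for them $\epsilon(\eta)=\operatorname{diam}\Xi$ suffices. □

### A.6 Proofs of Proposition 4, Theorem 2 and Theorem 3

*Proof of Proposition 4.* The labelings in (3) are $\eta$-accurate. Keep the target's labeling $q_G$, and give each source the labeling from Proposition 3. Put $e:=\eta+2L\epsilon(\eta)$.

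Let $i=q_G(y)$ and $j=q_G(y')$. The entry $\hat Q^{(w)}_{g,i,j}$ is a convex combination of entries $\hat P^{(w)}_{g,k,\ell}$ with $\hat\pi^g_{k,i}\hat\pi^g_{\ell,j}>0$. For such $k,\ell$, choose $x\in q_g^{-1}(k)$ and $x'\in q_g^{-1}(\ell)$. These points are within $\epsilon(\eta)$ of $y$ and $y'$, respectively. Hence

$$\big|\hat Q^{(w)}_{g,q_G(y),q_G(y')}-f_g^{(w)}(y,y')\big|\le e\qquad\text{for all }y,y'. \tag{13}$$

With (3) for the target, this gives $R_{\rm proj}\le e+2L\tau\le2e$.

If $G=2$, then $R_{\rm weight}=0$. Otherwise let $\hat L(\delta):=N_G^{-1}\|\hat P_G^{(0)}-\sum_{g<G}\delta_g\hat Q_g^{(0)}\|_{\rm F}$. This is the $L^2(\mu\otimes\mu)$ norm of the corresponding step function. By (13), the accuracy of $q_G$ and Assumption 2, it is within $2e$ of

$$L_0(\delta):=\Big\|\sum_{g<G}(\delta_g^*-\delta_g)f_g^{(0)}\Big\|_{L^2(\mu\otimes\mu)}.$$

Since $\rho_G$ has a Borel inverse, $f_g^{(0)}(y,y')=\bar f_g^{(0)}(\rho_Gy,\rho_Gy')$ almost everywhere. Therefore

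$$\underline V\|\hat\delta-\delta^*\|_2\le L_0(\hat\delta)\le\hat L(\hat\delta)+2e\le\hat L(\delta^*)+2e\le4e,$$

and $R_{\rm weight}\le4e\sqrt{G-1}/\underline V$.

Finally, Assumption 2 holds at every point by continuity, and the graphons take values in $[0,1]$. So $\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}\le R_{\rm proj}+R_{\rm weight}$. □

*Proof of Theorem 2.* Fix $\eta\in(0,1]$ and put $\tau:=\min\{1,\eta/(4L)\}$. By Proposition 1 and $R_{\rm denoise}=o_p(1)$, the hypotheses of Proposition 4 hold with probability tending to one. Then $R_{\rm total}\le C(\eta+\epsilon(\eta))$, which is arbitrarily small for small $\eta$. The claim about the smoother is Proposition 2(i). □

*Proof of Theorem 3.* For a constant $M$, put $\tau:=MN^{-1/(2d)}$ and $\eta:=Mr_N+2L\tau$. Both are at most one for large $N$. By Proposition 1, the hypotheses of Proposition 4 then fail with probability at most

$$\mathbb P(R_{\rm denoise}>Mr_N)+2G\exp(-cM^{2d}),$$

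which is arbitrarily small for large $M$. When they hold, Propositions 3 and 4 give $R_{\rm total}\le C\eta^{2/(d+2)}$. This is the general rate.

For the smoother, Proposition 2(ii) allows $r_N=h$. If $d\le2$, then $h^2\asymp(\log N/N)^{1/2}$, which dominates $N^{-1/d}$. If $d\ge3$, then $h^2\asymp(\log N/N)^{2/(d+2)}=o(N^{-1/d})$. Substituting gives the two stated rates. □
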